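# The attainable accuracy of approximate confidence distribution computing at a given acceptance probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate confidence distribution computing raises the acceptance probability of a likelihood-free sampler by drawing parameters from a data-dependent prior. We determine how much such a prior can achieve. Error is measured in total variation from the zero-tolerance, flat-prior output, leaving aside Monte Carlo error. Suppose that the density of the summary lies within a smooth relative error $\rho$ of a normal or Student pilot model. For a normal pilot with $p$ parameters and $d$ summaries, the minimax error at acceptance probability $a$ is of order $\rho a^{2/d}\{\log(e/a)\}^{p/d}$. For a scalar Cauchy pilot it is of order $\rho a^{2/3}$. The lower bounds cover all priors, all kernels on the summary space and all adjustments of the accepted draws, even when these are tuned on a fixed number of exact simulator moments. An explicit prior and kernel attain them without adjustment. In the Cauchy case with $\rho$ fixed, every such sampler is polynomially more costly than importance sampling. For the unadjusted algorithm and a normal summary with a small unknown bias, we find the exact minimax constant as $a\to0$. Among designs that are exact at zero bias, we also find the exact exponential cost of reducing the bias in high dimension.

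*Some key words:* Approximate Bayesian computing; Confidence distribution; Data-dependent prior; Minimax lower bound; Regression adjustment.

## 1. Introduction

### 1.1. Background to approximate confidence distribution computing

Thornton, Li & Xie (2017) proposed to run accept-reject approximate Bayesian computing with a prior built from the observed data, and to attach no importance weights to the output. Their large sample theory requires this prior to concentrate more slowly than the likelihood of the summary. Their Remark 2 observes that a more concentrated prior saves computation but may invalidate the inference. The trade-off is not quantified there, and it is the subject of this paper.

We use affine coordinates $u\in\mathbb R^p$ for the parameter and $v\in\mathbb R^d$ for the summary, where $p\le d$ and the observed summary is $v=0$. The simulator has density $f(v\mid u)$. A *design* consists of a probability measure $r$ on $\mathbb R^p$, a measurable function $K:\mathbb R^d\to[0,1]$ and a Markov kernel $T$. All three may depend on the data.

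**Algorithm 1** (Accept-reject computing with a general design).

1. Draw $u\sim r$ and then $v\sim f(\cdot\mid u)$.
2. Keep the pair with probability $K(v)$.
3. If it is kept, return $u^*\sim T(\cdot\mid u,v)$.

We call a design *unadjusted* if $u^*=u$. This case contains Algorithm 2 of Thornton et al. (2017). The regression adjustment of Beaumont et al. (2002) takes $u^*=u-Bv$ for a fitted matrix $B$.

Write $A_f$ for the acceptance probability and $Q_f$ for the law of a returned value. The target is

$$P_f(du)\propto f(0\mid u)\,du,$$

the formal output for a flat prior and zero tolerance. In a location model, $P_f$ is an exact confidence distribution. The total variation distance $\|Q_f-P_f\|$ is then the discrepancy in the matching condition, Condition 1 of Thornton et al. (2017), on which their coverage guarantees rest.

### 1.2. Updating a pilot distribution estimate

Thornton et al. (2017) interpret their algorithm as an update of an initial distribution estimate, and compare it with a Newton–Raphson step. This suggests asking by what factor the update can reduce the error of a pilot estimate when a proportion $a$ of the simulations must be kept.

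Theorem 1 finds the order of this factor for smooth neighbourhoods of normal and Student pilots. The optimal prior uses the data twice on purpose: the resulting overconfidence cancels the overdispersion caused by the tolerance. Over these neighbourhoods, no adjustment with a fixed number of fitted moments improves the order.

Theorems 2 and 3 treat the unadjusted algorithm when the summary is normal and only its bias is unknown. Theorem 2 gives the sharp constant as the bias and the acceptance probability tend to zero. Theorem 3 concerns designs that reproduce a correct pilot exactly. For these, halving a small bias takes at least $(1.248\ldots)^p$ simulations per draw, and the base cannot be increased.

### 1.3. Related work

With a fixed prior and tolerance $\varepsilon$, the bias is generically of order $\varepsilon^2$ and a draw costs of order $\varepsilon^{-d}$ simulations (Blum, 2010; Barber et al., 2015). Blum (2010) also computes the bias after linear and quadratic adjustment. Fearnhead & Prangle (2012) and Alsing et al. (2018) optimize the proposal of a weighted sampler. In these analyses the proposal is not allowed to offset the tolerance bias, so they give no lower bound for Algorithm 1.

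Li & Fearnhead (2018) and Frazier et al. (2018) show that, with a fixed prior and no adjustment, correct limiting uncertainty requires a vanishing acceptance probability. Thornton et al. (2017, 2022) reach the same conclusion for slowly concentrating data-dependent priors. Li & Fearnhead (2018) also show that regression adjustment gives first-order validity with acceptance probability tending to one. We are not aware of an earlier lower bound that holds over all data-dependent priors.

Several ingredients are borrowed. Our prior adapts the multiplicative bias corrections of Hjort & Glad (1995) and Jones et al. (1995) in density estimation. The floor in our kernel resembles the defensive mixtures of Hesterberg (1995). Lemma 1 combines the saturation of positive operators (Korovkin, 1960) with the usual adversary for finitely many linear measurements (Traub et al., 1988).

### 1.4. Notation

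For vectors $\|\cdot\|$ is the Euclidean norm, and for probability measures $\|Q-P\|=\sup_E|Q(E)-P(E)|$. The centred ball of radius $R$ is $B_R$, the volume of a set $D$ is $|D|$, and $\omega_p$ is the volume of the unit ball of $\mathbb R^p$. The standard normal density is $\phi$, the coordinate vectors are $e_j$, and $\Delta$ is the Laplacian. Positive constants $c,C$ may change from line to line and never depend on $a$ or $\rho$. Proofs are collected in the Appendix.

## 2. Establishing the attainable accuracy of Algorithm 1

### 2.1. A prior that compensates for the tolerance

A normal calculation shows the mechanism. Let $d=p$ and $v\mid u\sim N(u+b,I)$, where the pilot model wrongly sets $b=0$. The target is $N(-b,I)$. For $0<\tau<1$, take

$$r=N(0,\tau^{-1}I),\qquad K(v)=\exp\{-(1-\tau)\|v\|^2/(2\tau)\}.\tag{1}$$

The unadjusted output is $N\{-(1-\tau)b,I\}$. Its variance is exactly right, and the pilot's error in location has been multiplied by $\tau$. At $b=0$ the acceptance probability is $\tau^p$.

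To extend and improve this construction, we specify the pilot and its accuracy.

**Condition 1.** The pilot density is $f_0(v\mid u)=g\{v-(u,z)\}$ for a fixed $z\in\mathbb R^{d-p}$. Either $g=\phi$, the normal case, or $g(x)\propto(1+\|x\|^2)^{-(\nu+d)/2}$ with $\nu>0$, the Student case.

Any normal pilot with constant nonsingular covariance and an affine mean of full rank takes this form in suitable coordinates. The vector $z$ is the residual of the observed summary, up to sign. Put $\ell(u)=f_0(0\mid u)$ and $P_0=P_{f_0}$. In the Student case put $\gamma=\nu+d-p$. Define

$$\kappa(a)=\begin{cases}a^{2/d}\{\log(e/a)\}^{p/d}&\text{in the normal case},\\[2pt] a^{2\gamma/(d\gamma+2p)}&\text{in the Student case}.\end{cases}$$

**Condition 2.** For $\|v\|\le1$, the difference $f-f_0$ is twice continuously differentiable in $v$, and its $v$-derivatives of orders zero, one and two are bounded by $\rho G(u)$. Here $G(u)=C_1e^{-c_1\|u\|^2}$ in the normal case and $G=C_1\ell$ in the Student case. Also, $\int f(0\mid u)\,du\ge\frac12\int\ell$.

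Let $\bar f(u)$ be the average of $f(v\mid u)$ over $v\in B_\varepsilon$, and let $V=|B_\varepsilon|$.

**Algorithm 2** (Compensated prior). Given $\varepsilon,\lambda>0$, run Algorithm 1 without adjustment, using

$$r(du)\propto\frac{\ell(u)}{\bar f_0(u)+\lambda}\,du,\qquad K(v)=\frac{1(\|v\|\le\varepsilon)+\lambda V}{1+\lambda V}.$$

Only the pilot density is evaluated. The prior is proper, and when $f=f_0$ the output is exactly $P_0$ at every tolerance.

**Proposition 1.** *Assume Condition 1 and fix $c_1,C_1>0$. For each $a\in(0,1]$ there is an unadjusted design such that*

$$A_f\ge a,\qquad\|Q_f-P_f\|\le C\rho\,\kappa(a)$$

*for every $\rho\in(0,1/2]$ and every $f$ satisfying Condition 2. For small $a$, the design is that of Algorithm 2.*

The design does not depend on $\rho$. In the following setting the data provide a pilot with $\rho=O_p(n^{-1/2})$.

**Corollary 1.** *Let $S_n\sim N\{\theta+\beta(\theta)/n,\Sigma(\theta)/n\}$ for $\theta\in\mathbb R^p$. Suppose that $\beta$ is bounded, that $\Sigma$ is Lipschitz with eigenvalues in a known compact subset of $(0,\infty)$, and that $\hat\Sigma=\Sigma(\theta_0)+O_p(n^{-1/2})$. For any $a=a(n)\in(0,1]$, an unadjusted design computed from $s_{\rm obs}$ and $\hat\Sigma$ has $A_f\ge a$ with probability tending to one, and*

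$$\|Q_f-P_f\|=O_p\{n^{-1/2}a^{2/p}\log(e/a)\}.$$

Thus the usual tolerance bias is multiplied by the error of the pilot. These designs fall outside the conditions of Thornton et al. (2017), so there is no conflict with their negative example.

### 2.2. A lower bound for all priors, kernels and adjustments

Fix an integer $k\ge2$. Let $\mathcal F(\rho)$ be the set of conditional densities $f=f_0(1+h)$ such that all partial derivatives of $h(u,v)$ of orders $0,\ldots,k$ are continuous and bounded by $\rho$. For $\rho\le1/2$, these densities satisfy Condition 2 with fixed $c_1$ and $C_1$.

Designs are usually tuned on simulations, so we let the design depend on $f$.

**Definition 1.** A *rule of order $m$* assigns a design with $A_f>0$ to each $f\in\mathcal F(\rho)$, subject to the following restriction. There are linear functionals $L_1,\ldots,L_m$ such that $f$ receives the same design as $f_0$ whenever $L_i(f-f_0)=0$ for all $i$.

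A design chosen from the data alone has order zero. Population least squares adjustment has finite order, since its coefficients are determined by finitely many integrals against $r(du)K(v)f(v\mid u)\,dv$, assumed to exist. The same holds for polynomial adjustment, and for any fixed number of rounds in which a parametric prior is refitted by moments. A tolerance uniquely determined by a prescribed acceptance probability requires one more functional.

Let $\mathrm{pr}^*$ and $E^*$ refer to the accepted triple $(u,v,u^*)$ under $f_0$. The next lemma says that an accurate rule must accept close matches throughout the parameter space, however it adjusts them afterwards.

**Lemma 1.** *Assume Condition 1 and $0<\rho\le1/2$. Suppose that a rule of order $m$ has $\|Q_f-P_f\|\le\rho\delta$ on $\mathcal F(\rho)$. Let $0<w,t\le1$, and let $E_1,\ldots,E_{m+3}\subset\mathbb R^p$ be Borel sets at pairwise distances at least $3w$. If $E^+$ is the open $w$-neighbourhood of their union, then*

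$$\min_jP_0(E_j)\le\mathrm{pr}^*(u\in E^+,\ \|v\|\le t)+C\delta w^{-k}t^{-2}.\tag{2}$$

**Theorem 1.** *Assume Condition 1, and fix $k\ge2$ and $m\ge0$. There are constants $c,C>0$, depending only on $p,d,g,z,k$ and $m$, such that for all $a\in(0,1]$ and $\rho\in(0,1/2]$,*

$$c\rho\,\kappa(a)\le\inf\ \sup_{f\in\mathcal F(\rho)}\|Q_f-P_f\|\le C\rho\,\kappa(a).$$

*The infimum is over rules of order $m$ with $A_f\ge a$ on $\mathcal F(\rho)$. The lower bound needs only $A_{f_0}\ge a$, and an unadjusted rule of order zero attains the upper bound.*

**Remark 1.** Theorem 1 is conditional on the data, and $\mathcal F(\rho)$ describes what remains unknown about the simulator after seeing them. Adjustment can help more in smaller classes. In a pure location family, for example, $u^*=u-v$ is exact with $K=1$.

## 3. Exact constants for a normal summary with unknown bias

### 3.1. Fixed dimension

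For the unadjusted algorithm, the rate in Theorem 1 already appears in a parametric problem with a direct frequentist meaning. Let

$$x_1,\ldots,x_n\sim N(\theta+n^{-1/2}b,\ I_p)\tag{3}$$

be independent, with summary $\bar x$. The bias $b$ is built into the simulator, and the user knows only that $\|b\|\le\rho$. Put $u=n^{1/2}(\theta-\bar x)$ and $v=n^{1/2}(s-\bar x)$, where $s$ is the simulated summary. Then $f(v\mid u)=\phi(v-u-b)$, and we write $A_b,Q_b,P_b$ for $A_f,Q_f,P_f$. The target $P_b=N(-b,I)$ is also the sampling law of $n^{1/2}(\theta_0-\bar x)$.

Define

$$\mathcal E(a,\rho)=\inf\ \sup_{\theta_0\in\mathbb R^p,\ \|b\|\le\rho}E_{\theta_0,b}\|Q_b-P_b\|.$$

The infimum is over unadjusted designs that are measurable, possibly randomized, functions of the whole sample, with $A_b\ge a$ for every sample and every $\|b\|\le\rho$.

**Theorem 2.** *For fixed $p$, as $a\to0$ and $\rho\to0$ at any relative rate,*

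$$\mathcal E(a,\rho)=\{1+o(1)\}\,\frac{4}{(2\pi)^{1/2}\,p(p+2)}\ \rho\,a^{2/p}\log(1/a),$$

*uniformly in $n$. Algorithm 2 attains this constant.*

### 3.2. Large dimension

Remain in model (3), and consider an unadjusted design that is fixed in the coordinates $(u,v)$. Call it *exact at the pilot* if $Q_0=P_0$. Its *contraction factor* is

$$\tau=\frac1p\,\mathrm{tr}\ \frac{\partial}{\partial b}\Big\{\int u\,dQ_b-\int u\,dP_b\Big\}\Big|_{b=0}.$$

This is the fraction of a small bias that survives the update, averaged over directions. Returning the pilot gives $\tau=1$, and design (1) has the factor $\tau$ that appears in its definition.

**Theorem 3.** *In every dimension, each design that is exact at the pilot has $\tau>0$ and*

$$A_0\le\{\tau e^{\tau(1-\tau)}\}^{p/2}.$$

*Conversely, for every $x\in(0,1)$ there is a sequence of such designs with $\tau\to x$ and $A_0^{2/p}\to xe^{x(1-x)}$ as $p\to\infty$.*

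For $\tau=1/2$, design (1) uses $2^p$ simulations per draw. The best possible base is $2^{1/2}e^{-1/8}=1.248\ldots$.

## 4. Examples

### 4.1. Cauchy data

Thornton et al. (2017, §3.2) argue that unit weights give their algorithm a computational advantage over importance sampling from the same proposal. When each method may choose its own proposal, the comparison reverses at high accuracy.

Take $p=d=\nu=1$, as for the mean of a Cauchy sample, and fix $\rho$. By Theorem 1, any rule of fixed order with error at most $\delta$ on $\mathcal F(\rho)$ needs at least

$$c\,\delta^{-3/2}$$

simulations per draw under $f_0$, where $c$ now depends on $\rho$.

For importance sampling, take $r(u)\propto(1+|u|)^{-1}$ on $|u|\le1/\delta$, and use the weight $W=1(|v|\le\delta^{1/2})/r(u)$. The weighted output has density proportional to $\bar f(u)1(|u|\le1/\delta)$, with $\varepsilon=\delta^{1/2}$. Taylor's formula and the Cauchy tail show that its error is $O(\delta)$ uniformly on $\mathcal F(\rho)$. Since $\bar f(u)\asymp(1+u^2)^{-1}$,

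$$E(W)\asymp\delta^{1/2},\qquad E(W^2)=2\delta^{1/2}\int_{|u|\le1/\delta}\frac{\bar f(u)}{r(u)}\,du\asymp\delta^{1/2}\log^2(1/\delta).$$

The number of simulations per effective draw is therefore

$$E(W^2)/\{E(W)\}^2\asymp\delta^{-1/2}\log^2(1/\delta).$$

This ratio bounds the asymptotic variance, per simulation, of every self-normalized probability estimate. Requiring unit weights triples the exponent.

### 4.2. Normal data

For a normal pilot and fixed $\rho$, Theorem 1 gives an optimal cost of order $\delta^{-d/2}\log^{p/2}(1/\delta)$ per draw. Importance sampling from $r=N(0,2I)$ with tolerance $\delta^{1/2}$ has error $O(\delta)$ and $\int\bar f/r\asymp1$. Its cost is of order $\delta^{-d/2}$ per effective draw. Here unit weights cost a logarithmic factor.

## 5. Discussion

In the classes studied, a data-dependent prior can remove the part of the tolerance bias that the pilot predicts. The unpredicted part remains, and its worst-case size is of order $\rho\kappa(a)$. The kernel accounts for the factor $a^{2/d}$. The rest arises because an unweighted sampler must propose over a region large enough to hold nearly all of the target, which is expensive when the tails are heavy.

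The bounds concern total variation and the acceptance probability. They are not lower bounds on the unconditional coverage error of a particular region, which can benefit from cancellation between samples. They also do not cover acceptance rules that depend on the proposed parameter, or tuning on a growing number of moments. The dependence of Theorem 1 on $m$ is left open.

## Appendix

### Properties of the pilot

Put $\Gamma(u,v)=f_0(v\mid u)/\ell(u)$. In the normal case, $\Gamma(u,v)=\exp\{(u,z)\cdot v-\|v\|^2/2\}$. In the Student case, every derivative of $\log g$ of positive order is bounded, so $c\le\Gamma\le C$ for $\|v\|\le1$. In both cases the Hessian of $\log g$ is bounded, and for $\|v\|\le1$ each $u$-derivative of $\Gamma$ is bounded by a constant multiple of $\Gamma$.

### Proof of Proposition 1

Let $\varepsilon\le1$ and $R\ge1$, and let $\lambda$ be the value of $\ell$ on $\|u\|=R$. Put $\tilde r=\ell/(\bar f_0+\lambda)$.

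The linear term of $\log\Gamma(u,\cdot)$ averages to zero over $B_\varepsilon$. Jensen's inequality therefore gives $\bar f_0\ge c\ell$, and hence

$$\tilde r\le C\min(1,\ell/\lambda),\qquad\int\tilde r\le CR^p.$$

Taylor's formula gives $|\bar f_0-\ell|\le C\varepsilon^2H\ell$, where $H(u)=e^{2\|u\|}$ in the normal case and $H=1$ in the Student case. Consequently

$$|\tilde r-1|\le C\varepsilon^2H+C\min(1,\lambda/\ell).$$

Write $F=f-f_0$. Since $\int Kf\,dv=V(\bar f+\lambda)/(1+\lambda V)$, the output density is proportional to

$$\tilde q=\tilde r(\bar f+\lambda)=\ell+\tilde r\bar F.$$

We have

$$\tilde q-f(0\mid\cdot)=\tilde r\{\bar F-F(0\mid\cdot)\}+(\tilde r-1)F(0\mid\cdot).$$

Condition 2 gives $|\bar F-F(0\mid\cdot)|\le C\rho\varepsilon^2G$. As $GH$ is integrable,

$$\int|\tilde q-f(0\mid\cdot)|\le C\rho(\varepsilon^2+t_R),\qquad t_R=\int G\min(1,\lambda/\ell).$$

In the Student case $t_R\le CR^{-\gamma}$. In the normal case, splitting the integral at $\|u\|=R/2$ gives $t_R\le Ce^{-c_2R^2}$ for some $c_2>0$.

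If $\varepsilon^2+t_R$ is small enough, then $\int\tilde q\ge\frac14\int\ell$, and

$$\|Q_f-P_f\|\le C\rho(\varepsilon^2+t_R),\qquad A_f=\frac{V}{1+\lambda V}\,\frac{\int\tilde q}{\int\tilde r}\ge c_3\varepsilon^dR^{-p}.$$

Take $\varepsilon^d=aR^p/c_3$. Take $R^2=2\log(e/a)/(c_2d)$ in the normal case and $R=a^{-2/(d\gamma+2p)}$ in the Student case. Then $\varepsilon^2+t_R\le C\kappa(a)$, which proves the result for $a$ below some constant $a_0$. For $a\ge a_0$, use $K=1$ and $r=P_0$, whose error is at most $C\rho$. ∎

### Proof of Corollary 1

Put $u=n^{1/2}\hat\Sigma^{-1/2}(\theta-s_{\rm obs})$ and $v=n^{1/2}\hat\Sigma^{-1/2}(s-s_{\rm obs})$. Then $v\mid u\sim N\{u+\mu(u),\Omega(u)\}$, where

$$\|\mu(u)\|+\|\Omega(u)-I\|\le\rho_n(1+\|u\|)$$

for all $u$, with $\rho_n=O_p(n^{-1/2})$. With probability tending to one, the eigenvalues of $\Omega(u)$ lie in a fixed compact subset of $(0,\infty)$ and $\|\mu(u)\|\le1$.

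Apply the mean value theorem to the normal density and its first two $v$-derivatives, along the segment from $(0,I)$ to $(\mu(u),\Omega(u))$. For $\|v\|\le1$, each difference is at most $\rho_n$ times a polynomial in $\|u\|$ times $e^{-c\|u\|^2}$. Thus, with probability tending to one, Condition 2 holds with $\rho=C\rho_n$. Proposition 1 applies. ∎

### Proof of Lemma 1

We first construct a smooth function $\zeta(u,v)$, with bounded derivatives of every order, such that

$$\zeta(u,0)=1,\qquad|\zeta(u,v)|\le(1-\|v\|^2)_+,\qquad\int\zeta(u,v)f_0(v\mid u)\,dv=0.\tag{4}$$

Choose smooth radial functions $\zeta_0,\zeta_1$ lying between $0$ and $(1-\|v\|^2)_+$. Let $\zeta_0$ be supported in $B_{t_0}$, where $t_0<1/2$, with $\zeta_0(0)=1$. Let $\zeta_1$ be nonzero and supported in $1/2<\|v\|<1$. Put

$$\alpha(u)=\int\zeta_0\Gamma\,dv\Big/\int\zeta_1\Gamma\,dv.$$

Then $\alpha(u)\le Ct_0^d$ for all $u$. In the Student case this follows from $c\le\Gamma\le C$. In the normal case it follows because the spherical mean of $\exp\{(u,z)\cdot v\}$ is nondecreasing in the radius. Fix $t_0$ so that $\alpha\le1$. The derivative bounds on $\Gamma$ show that $\alpha$ has bounded derivatives. Hence $\zeta=\zeta_0-\alpha\zeta_1$ satisfies (4).

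By mollification, choose functions $\chi_i:\mathbb R^p\to[0,1]$ that equal one on $E_i$, vanish outside its open $w$-neighbourhood, and have derivatives up to order $k$ bounded by $Cw^{-k}$. Their supports are disjoint. Consider

$$h(u,v)=\zeta(u,v)\sum_{i=1}^{m+3}\xi_i\chi_i(u).$$

The requirements

$$L_i(f_0h)=0\quad(i=1,\ldots,m),\qquad E^*h(u,v)=0,\qquad\int h(u,0)\,P_0(du)=0$$

are $m+2$ homogeneous linear equations in $\xi$. Choose a nonzero solution, scaled so that $\xi_j=\max_i|\xi_i|=1$ for some $j$.

For $\rho'=c\rho w^k$, the density $f=f_0(1+\rho'h)$ belongs to $\mathcal F(\rho)$. It receives the same design as $f_0$, has the same acceptance probability, and has the same normalizing constant in its target. Therefore

$$Q_f(E_j)-Q_{f_0}(E_j)=\rho'E^*\{h(u,v)1(u^*\in E_j)\},\qquad P_f(E_j)-P_0(E_j)=\rho'P_0(E_j).$$

These two quantities differ by at most $2\rho\delta$. Also $|\mathrm{pr}^*(u^*\in E_j)-P_0(E_j)|\le\rho\delta$. It follows that

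$$E^*[\{1-h(u,v)\}1(u^*\in E_j)]\le C\delta w^{-k}.$$

By (4), $1-h$ is nonnegative, and it is at least $t^2$ outside $\{u\in E^+,\|v\|\le t\}$. Markov's inequality gives

$$\mathrm{pr}^*(u^*\in E_j)\le\mathrm{pr}^*(u\in E^+,\|v\|\le t)+C\delta w^{-k}t^{-2},$$

and (2) follows. ∎

### Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, suppose that a rule has error at most $\rho\delta$ on $\mathcal F(\rho)$, where $\delta>0$. Let $r,K$ belong to its design at $f_0$, and put $A=A_{f_0}\ge a$. Since $\kappa$ is bounded, we may assume that $\delta$ is below a small constant. We may assume the same of $a$, because decreasing $a$ weakens the constraint.

*Step 1: the kernel has little mass near zero.* Apply Lemma 1 to fixed, well separated unit balls, with $w=1$ and $t=C\delta^{1/2}$ for a large $C$. For a fixed $R_0$, this gives

$$\mathrm{pr}^*(\|u\|\le R_0,\ \|v\|\le t)\ge c.$$

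On $B_{R_0}\times B_1$, the density $f_0$ is bounded above and away from zero. Hence

$$c\le\frac{C\,r(B_{R_0})\,t^d}{A},\qquad1\ge\frac{c\,r(B_{R_0})}{A}\int_{B_1}K.$$

Together these imply

$$\int_{B_1}K\le C\delta^{d/2}.\tag{5}$$

*Step 2: the prior is thin on some shell.* Let $R\ge1$. In the Student case, let $D=\{R/2\le\|u\|<R\}$. In the normal case, divide this annulus into $\lceil R^2\rceil$ shells of equal thickness, and let $D$ be a shell minimizing $r(D)/|D|$. In both cases $r(D)\le C|D|R^{-p}$, and $\ell\asymp\ell_D$ on $D$, where $\ell_D=\inf_D\ell$.

Let $R'$ be the inner radius of $D$, and write its thickness as $4(m+3)w'$. Set

$$E_j=\{u:R'+(4j-3)w'\le\|u\|\le R'+(4j-2)w'\},\qquad w=\min(1,w').$$

Then $E^+\subset D$ and $P_0(E_j)\ge c\ell_D|D|$. We have $w\asymp1$ in the Student case and $w\asymp1/R$ in the normal case. In either case $\Gamma\le C$ on $D\times B_w$. By (5),

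$$\mathrm{pr}^*(u\in D,\ \|v\|\le w)\le C\ell_D|D|\,\frac{\delta^{d/2}}{aR^p}.$$

Lemma 1 with $t=w$ now gives

$$c\ell_D|D|\le C\ell_D|D|\,\frac{\delta^{d/2}}{aR^p}+C\delta w^{-k-2},$$

and therefore

$$\delta\ge c\min\{(aR^p)^{2/d},\ \ell_D|D|w^{k+2}\}.$$

In the Student case the second entry is at least $cR^{-\gamma}$, and we take $R=a^{-2/(d\gamma+2p)}$. In the normal case it is at least $ce^{-R^2}$, and we take $R^2=d^{-1}\log(e/a)$. Both choices give $\delta\ge c\kappa(a)$. ∎

### Additional notation for the remaining proofs

For a kernel $K$ that is not almost everywhere zero, define

$$J(y)=\int K(v)\phi(v-y)\,dv,\qquad\mu_y(dv)=\frac{K(v)\phi(v-y)}{J(y)}\,dv,\qquad\psi(y)=\log\int e^{y\cdot v}\mu_0(dv).$$

Then $J(y)=J(0)\exp\{\psi(y)-\|y\|^2/2\}$, and $\mu_y$ is the exponential tilt of $\mu_0$ by $y$. The function $\psi$ is smooth and convex. Its gradient and Hessian at $y$ are the mean and covariance of $\mu_y$. In model (3),

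$$Q_b(du)=r(du)J(u+b)/A_b.$$

### Proof of Theorem 2

**Lower bound.** The $2p$ parameter pairs with $b=\pm\rho e_j$ and $\theta_0=-n^{-1/2}b$ give the same law of the data. If a data-dependent design has worst-case risk at most $\rho\delta/(2\pi)^{1/2}$, then one of its realizations has error at most this value on average over these $b$. We show that, along any sequence of such realizations with $\delta,\rho\to0$,

$$a^{2/p}\le\{1+o(1)\}\frac{(p+2)\delta}{2\log(1/\delta)}.\tag{6}$$

This suffices. Indeed, for fixed $0<\iota<1$, the choice $\delta=4(1-\iota)a^{2/p}\log(1/a)/\{p(p+2)\}$ contradicts (6).

*Step 1: eliminating the prior.* Let $r_c$ be the density of the absolutely continuous part of $r$. The corresponding part of $Q_b$ has density

$$X_b(u)=\frac{J(0)}{\phi(0)A_b}\,r_c(u)e^{\psi(u+b)}\tag{7}$$

with respect to $P_b$, and $\int|X_b-1|\,dP_b\le2\|Q_b-P_b\|$. Hence $X_{\rho e_j}=e^{h_j}X_{-\rho e_j}$, where

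$$h_j(u)=\psi(u+\rho e_j)-\psi(u-\rho e_j)+\log(A_{-\rho e_j}/A_{\rho e_j}).$$

For $x\ge0$ and real $h$, we have $|x-1|+|e^hx-1|\ge1-e^{-|h|}$. With $\phi_j(u)=\min\{\phi(u+\rho e_j),\phi(u-\rho e_j)\}$, this gives

$$\sum_{j=1}^p\int\phi_j\,(1-e^{-|h_j|})\,du\le\frac{4p\rho\delta}{(2\pi)^{1/2}}.\tag{8}$$

*Step 2: $\psi$ is nearly linear on a large ball.* Fix $0<\iota<1$, and put

$$R^2=2(1-\iota)\log(1/\delta),\qquad\eta=\delta^{\iota/4}.$$

Eventually $\phi_j\ge\delta^{1-\iota/2}$ on $B_{R+3}$. By (8), the subset of $B_{R+3}$ on which some $|h_j|$ exceeds $\rho\eta$ has volume $O(\eta)$.

Call $y\in B_{R+1}$ good if $|h_j(y\pm2e_j)|\le\rho\eta$ for all $j$. The other points of $B_{R+1}$ have volume $O(\eta)$. Eventually, therefore, every point of $B_R$ is within $\ell_1$-distance $1/2$ of a good point.

At a good point, convexity and $\rho\le1$ give

$$\partial_j\psi(y+e_j)-\partial_j\psi(y-e_j)\le\frac{h_j(y+2e_j)-h_j(y-2e_j)}{2\rho}\le\eta.$$

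Hence $\psi(y\pm e_j)-\psi(y)\mp\partial_j\psi(y)\le\eta$. With $\xi=v-\nabla\psi(y)$, this implies

$$\int(\cosh\xi_j-1)\,d\mu_y\le e^\eta-1.$$

Let $y'$ be within $\ell_1$-distance $1/2$ of $y$. Jensen's inequality gives $\int e^{(y'-y)\cdot\xi}d\mu_y\ge1$, so

$$\Delta\psi(y')\le\int\|\xi\|^2\,d\mu_{y'}\le\int\|\xi\|^2e^{\max_j|\xi_j|/2}\,d\mu_y\le C\sum_j\int(\cosh\xi_j-1)\,d\mu_y\le C\eta.$$

Thus $\Delta\psi\le C\eta$ throughout $B_R$. With $v_0=\nabla\psi(0)$, uniformly on $B_R$,

$$\|\nabla\psi(y)-v_0\|\le C\eta R,\qquad\psi(y)=y\cdot v_0+o(1).\tag{9}$$

*Step 3: bounding $J(0)$.* Let $U=\{v:\|v-v_0\|\le\eta^{1/4}\}$, and let $\sigma_j^2\le\eta^{1/2}$ be the variance of $v_j$ under $\mu_0(\cdot\mid U)$. By Step 2 and Chebyshev's inequality, $\mu_y(U)\to1$ uniformly on $B_R$. The density of $\mu_y(\cdot\mid U)$ with respect to $\mu_0(\cdot\mid U)$ is at least $\exp(-2R\eta^{1/4})$, which tends to one. Therefore

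$$\partial_j^2\psi\ge\{1-o(1)\}\sigma_j^2\quad\text{on }B_R.$$

Take $u\in B_{R-1}$ with $u_j>0$, and let $u'$ be its reflection in the $j$th coordinate. Integrating twice,

$$h_j(u)-h_j(u')\ge\{1-o(1)\}\,4\rho\sigma_j^2u_j,$$

and the right side tends to zero uniformly. The function $1-e^{-|x|}$ is subadditive, $\phi_j$ is invariant under the reflection, and

$$\int_{B_{R-1}}(u_j)_+\phi_j\,du\to(2\pi)^{-1/2}.$$

Pairing $u$ with $u'$ in (8) thus gives $\sum_j\sigma_j^2\le\{1+o(1)\}p\delta$.

Since $K\le1$, the density of $\mu_0(\cdot\mid U)$ is at most $\{1+o(1)\}\phi(0)/J(0)$. Among densities with a given upper bound, the uniform density on a ball has the smallest total variance. For a ball of radius $t$, that variance is $pt^2/(p+2)$. Hence

$$J(0)/\phi(0)\le\{1+o(1)\}\,\omega_p\{(p+2)\delta\}^{p/2}.\tag{10}$$

*Step 4: the prior has mass one.* Put $b=\rho e_1$ and $X(y)=X_b(y-b)$. Since $\phi\ge c\delta^{1-\iota}$ on $B_R$, we have $\int_{B_R}|X-1|\,dy\to0$. By (9) and the symmetry of $B_R$,

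$$\int_{B_R}Xe^{-\psi}\,dy\ge\{1-o(1)\}\int_{B_R}\min\{X(y),X(-y)\}\cosh(y\cdot v_0)\,dy\ge\{1-o(1)\}\omega_pR^p.$$

Integrating $r_c$ and using (7) gives

$$1\ge\{1-o(1)\}\,a\,\omega_pR^p\,\phi(0)/J(0).$$

With (10), this yields $a^{2/p}\le\{1+o(1)\}(p+2)\delta/R^2$. Since $\iota$ is arbitrary, (6) follows.

**Upper bound.** Fix $\iota>0$. Use Algorithm 2 with $f_0(v\mid u)=\phi(v-u)$ and

$$\varepsilon^2=(1+\iota)(4/p)\,a^{2/p}\log(1/a),\qquad\lambda=\varepsilon^{2+\iota}.$$

Write $\bar f_0=\phi M$, where $M(u)$ is the average of $\exp(u\cdot v-\|v\|^2/2)$ over $B_\varepsilon$. Then $M\ge e^{-\varepsilon^2/2}$. Put $\varpi=\lambda/(\phi M+\lambda)$. The unnormalized output $\tilde q$ from the proof of Proposition 1 satisfies

$$\tilde q(u)-\phi(u+b)=\{1-\varpi(u)\}\phi(u+b)\Big\{\frac{M(u+b)}{M(u)}-1\Big\}+\varpi(u)\{\phi(u)-\phi(u+b)\}.$$

The last term has $L_1$ norm at most $C\rho\int\min(\phi,\lambda)e^{2\|u\|}du$. This is $o(\rho\varepsilon^2)$, because $\min(\phi,\lambda)\le\lambda^{1-s}\phi^s$ for every $s\in(0,1)$.

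The gradient of $\log M$ vanishes at zero. Its Hessian is the covariance of a law on $B_\varepsilon$. It is at most $\varepsilon^2I$ everywhere, and equals $\varepsilon^2\{I/(p+2)+o(1)\}$ locally uniformly. Thus $\log\{M(u+b)/M(u)\}$ is bounded in absolute value by $\rho\varepsilon^2(1+\|u\|)$, and equals $\varepsilon^2b\cdot u/(p+2)+o(\rho\varepsilon^2)$ at each $u$. Since $\varpi\to0$ pointwise, dominated convergence gives

$$\tilde q(u)-\phi(u+b)=\frac{\varepsilon^2}{p+2}(b\cdot u)\phi(u)+o(\rho\varepsilon^2)\quad\text{in }L_1,$$

uniformly for $\|b\|\le\rho$. The leading term integrates to zero, so normalization does not change it. Therefore

$$\sup_{\|b\|\le\rho}\|Q_b-P_b\|=\{1+o(1)\}\frac{\rho\varepsilon^2}{(2\pi)^{1/2}(p+2)}.$$

Finally,

$$\int\tilde r\le e^{\varepsilon^2/2}\int\min(1,\phi/\lambda)=\{1+o(1)\}\,\omega_p\{2\log(1/\lambda)\}^{p/2}.$$

It follows that

$$A_b^{2/p}\ge\{1-o(1)\}\frac{\varepsilon^2}{2\log(1/\lambda)}=\{1-o(1)\}\frac{1+\iota}{1+\iota/2}\,a^{2/p}.$$

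Hence $A_b\ge a$ eventually, uniformly in $b$. Letting $\iota\to0$ completes the proof. ∎

### Proof of Theorem 3

Exactness at the pilot means that $r$ has density $A_0\phi/J$. Under $\mathrm{pr}^*$, therefore, $u\sim N(0,I)$ and $v\mid u\sim\mu_u$. Also $1/A_0=E^*\{1/J(u)\}$.

Under $Q_b$, the density of $y=u+b$ is proportional to $\phi(y)\exp\{\psi(y)-\psi(y-b)\}$. The function $\psi$ is convex and at most $\|y\|^2/2-\log J(0)$, so its gradient grows at most linearly. We may differentiate under the integral and then integrate by parts, obtaining

$$p\tau=E^*(u\cdot v)=E^*\{u\cdot\nabla\psi(u)\}=E^*\Delta\psi(u)>0.\tag{11}$$

Because $K\le1$, the Kullback–Leibler divergence of $\mu_u$ from $N(u,I)$ is at most $-\log J(u)$. An isotropic normal law maximizes entropy at a given total variance, so

$$-2\log J(u)\ge\|\nabla\psi(u)-u\|^2+\Delta\psi(u)-p-p\log\{\Delta\psi(u)/p\}.$$

By (11) and the Cauchy–Schwarz inequality, $E^*\|\nabla\psi(u)-u\|^2\ge p(1-\tau)^2$. Take expectations and use Jensen's inequality on both sides:

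$$-2\log A_0\ge p\{(1-\tau)^2+\tau-1-\log\tau\}=-p\{\log\tau+\tau(1-\tau)\}.$$

This is the stated bound.

For the converse, fix $x\in(0,1)$ and $\iota>0$, and put $I_x=-\{\log x+x(1-x)\}/2>0$. Let $\mathbb G$ be the law with $u\sim N(0,I)$ and $v\mid u\sim N(xu,xI)$. Its density with respect to $\phi(u)\phi(v-u)\,du\,dv$ is $K_1(v)/J_1(u)$, where

$$K_1(v)=\exp\Big[-\frac{1-x}{2x}\{\|v\|^2-p(x+x^2)\}-\iota p\Big],$$

$$J_1(u)=\int K_1(v)\phi(v-u)\,dv=x^{p/2}\exp\Big\{\frac{p(1-x^2)-(1-x)\|u\|^2}{2}-\iota p\Big\}.$$

By the law of large numbers, $p^{-1}\log K_1\to-\iota$ and $p^{-1}\log J_1\to-I_x-\iota$ in $\mathbb G$-probability. Define

$$\lambda=e^{-p(I_x+2\iota)},\qquad K=\min\{1,\max(K_1,\lambda)\},\qquad r\propto\phi/J.$$

This design is exact at the pilot and has $A_0\ge\lambda$. Since $J\le J_1+\lambda$,

$$\frac{d\,\mathrm{pr}^*}{d\mathbb G}\ge1(K_1\le1)\frac{J_1}{J_1+\lambda},$$

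and the right side tends to one in $\mathbb G$-probability. Hence $\|\mathrm{pr}^*-\mathbb G\|\to0$, and $u\cdot v/p\to x$ in $\mathrm{pr}^*$-probability.

To pass to expectations, put $Y=\|u\|^2+\|v-u\|^2$, so that $|u\cdot v|\le3Y/2$. The density of $\mathrm{pr}^*$ with respect to $\phi(u)\phi(v-u)\,du\,dv$ is at most $1/\lambda$. The exponential Markov inequality gives

$$\mathrm{pr}^*(Y>tp)\le\lambda^{-1}2^pe^{-tp/4}.$$

Thus $u\cdot v/p$ is uniformly integrable, and $\tau\to x$ by (11). Also $p^{-1}\log A_0\ge-I_x-2\iota$. Let $\iota$ tend to zero sufficiently slowly with $p$. Together with the first part, this gives $A_0^{2/p}\to xe^{x(1-x)}$. ∎
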